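\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rsh}{\rho_{\mathrm{sh}}}
\newcommand{\dtol}{\delta_{\mathrm{tol}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of a coupled shape and maximum-principle method\\ for planar multi-material design with material costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of the scalar leading coefficient of one elliptic equation. The objective consists of a continuously differentiable function of the state and a material cost that need not be convex or continuous. We construct a descent method in function space that uses admissible materials only. It drives both the residual in the Pontryagin maximum principle and the shape derivative to zero. The main result concerns two space dimensions: for every sequence of designs with these two properties, all homogenization limits satisfy the optimality conditions of the relaxed problem, and the topological derivatives converge strongly in the interior. The contrast may have any finite value, and the problem need not be self-adjoint. The proof combines the maximum principle with compensated compactness for the energy-momentum tensor. If the contrast is at most $3$, the conclusion holds in every dimension $d\ge2$, and the shape derivative is not needed.
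\end{abstract}

\section{Introduction}

This article deals with a problem where the control is the leading coefficient of the state equation: Minimize
\begin{equation}\label{eq_P}
 J(a):=F(y)+\int_\Omega g(a(x))\dx
\end{equation}
over all measurable $a:\Omega\to\dom g$, where $y\in H^1_0(\Omega)$ solves
\[
 -\Div(a\nabla y)=f\quad\text{in }\Omega .
\]
Such controls $a$ are called feasible. Throughout, $\Omega\subset\R^d$ is a bounded domain with $d\ge2$, $f\in L^2(\Omega)$, and $F:L^2(\Omega)\to\R$ is continuously Fr\'echet differentiable. The cost $g:\R\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, with
\begin{equation}\label{eq_g}
 \dom g\subset[\alpha,\beta]\ \text{ for some }0<\alpha\le\beta<\infty,\qquad \sup_{\dom g}g<\infty .
\end{equation}
The ratio $\beta/\alpha$ is called the contrast. The example to have in mind is
\begin{equation}\label{eq_track}
 F(y)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2
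\end{equation}
together with a finite list of materials, each with its own price. In general, \eqref{eq_P} has no solution. Sequences of designs form microstructure and have limits only in the sense of homogenization \cite{Allaire,MuratTartar}.

For controls acting in the source term, Wachsmuth \cite{W1} turned the Pontryagin maximum principle into a descent method. His analysis rests on two facts. The residual in the maximum principle tends to zero along the iterates, and this residual bounds the error in the objective. In \cite{W2} he points out that it is unclear how to transfer results of this type to controls in the main part of the operator, where the convergence of methods based on topological derivatives is an open problem.

For \eqref{eq_P}, the main difficulty is to replace the second fact. The maximum principle contains the product $|\nabla y||\nabla p|$ of the gradients of state and adjoint. Both gradients oscillate with the microstructure, and this product is neither convex nor weakly continuous. Hence a method could conceivably build a microstructure that resists all small perturbations although its limit is not stationary.

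We prove that this does not happen in the plane, provided the maximum principle is coupled with the shape derivative. The results are as follows.
\begin{enumerate}
 \item Let $d=2$. If the residual in the maximum principle and the $W^{-1,1}$-norm of the shape derivative tend to zero along a sequence of feasible controls, then each homogenization limit satisfies the maximum principle of the relaxed problem (Theorem \ref{thm_main}). Nothing is assumed about $F$, $g$, or the contrast beyond the conditions above.
 \item If $\beta\le3\alpha$, the same is true for all $d\ge2$, with no condition on the shape derivative.
 \item An Armijo method that inserts thin layers and deforms the design drives both quantities to zero. In the two cases above, all its limits are therefore stationary for the relaxed problem (Theorem \ref{thm_alg}).
\end{enumerate}
The new ingredient is the treatment of the cost. Shape stationarity bounds the oscillation of $a|\nabla y||\nabla p|$ by that of $g(a)$, while the maximum principle and the div-curl lemma give the opposite bound. Equality forces the fields to be those of an optimal laminate. Earlier work is discussed in Section \ref{sec_alg}.

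\section{Sensitivity analysis}

We expand $J$ along two kinds of variations. Since the iterates have no regularity, the remainders have to be uniform over all feasible controls. In this section, the constants $C$ and the symbols $O$ and $o$ are uniform with respect to the control and the variation. The inner product of $L^2(\Omega)$ is written $(\cdot,\cdot)$.

For a symmetric matrix field $A$ with $\alpha I\le A\le\beta I$, the state and the adjoint $y,p\in H^1_0(\Omega)$ are defined by
\[
 -\Div(A\nabla y)=f,\qquad -\Div(A\nabla p)=F'(y).
\]
All states lie in one closed ball $K$ of $H^1_0(\Omega)$, which is convex and compact in $L^2(\Omega)$. Consequently, $J$ is bounded, $F'(K)$ is compact in $L^2(\Omega)$, the adjoints are bounded in $H^1_0(\Omega)$, and
\begin{equation}\label{eq_taylor}
 F(z)-F(y)=(F'(y),z-y)+o(\|z-y\|_{L^2(\Omega)})\qquad\text{uniformly for }y,z\in K .
\end{equation}
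Let a feasible $a$ with state $y$ and adjoint $p$ be given, and let $t\in(0,\frac12]$.

A \emph{layer variation} consists of a feasible control $b$ and a field $n$ of unit vectors that is constant on each cube of some uniform grid. For $\epsilon>0$ we set
\[
 a_{t,\epsilon}:=a+\chi_{B_{t,\epsilon}}(b-a),\qquad
 B_{t,\epsilon}:=\{x\in\Omega:\ \epsilon^{-1}n(x)\cdot x\in[0,t)+\mathbb Z\}.
\]
This control is feasible. Let $y_t$ be the state belonging to
\[
 A_t:=\big((1-t)a+tb\big)(I-n\otimes n)+\Big(\frac{1-t}a+\frac tb\Big)^{-1}n\otimes n ,
\]
and define
\[
 j(t):=F(y_t)+\int_\Omega(1-t)g(a)+t\,g(b)\dx .
\]
The next lemma is the classical lamination formula. We include the proof because $a$ and $b$ are only measurable.

\begin{lemma}\label{lem_layer}
 For a fixed layer variation and fixed $t$, we have $J(a_{t,\epsilon})\to j(t)$ as $\epsilon\searrow0$.
\end{lemma}
\begin{proof}
Let $z_\epsilon$ be the state of $a_{t,\epsilon}$, and let $\chi_\epsilon:=\chi_{B_{t,\epsilon}}$. Then $\chi_\epsilon\rightharpoonup^*t$, so the cost term converges. Along a subsequence, $z_\epsilon\rightharpoonup z$ in $H^1_0(\Omega)$, and
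\[
 \chi_\epsilon\nabla z_\epsilon\rightharpoonup t\xi_1,\qquad
 (1-\chi_\epsilon)\nabla z_\epsilon\rightharpoonup(1-t)\xi_0,\qquad
 a_{t,\epsilon}\nabla z_\epsilon\rightharpoonup\Sigma:=tb\xi_1+(1-t)a\xi_0
\]
in $L^2(\Omega)^d$. Inside a cube, $\chi_\epsilon n$ is curl-free, and $\chi_\epsilon m$ is divergence-free for constant $m\perp n$. By the div-curl lemma \cite{Tartar79},
\[
 \xi_0\cdot m=\xi_1\cdot m=\nabla z\cdot m,\qquad a\xi_0\cdot n=b\xi_1\cdot n=\Sigma\cdot n .
\]
Together with $\nabla z=t\xi_1+(1-t)\xi_0$, this gives $\Sigma=A_t\nabla z$. Hence $z=y_t$, and $z_\epsilon\to y_t$ in $L^2(\Omega)$.
\end{proof}

A \emph{deformation} is given by a field $V\in C_c^\infty(\Omega)^d$ with $|DV|\le1$ in the spectral norm. Then $|V|\le\operatorname{diam}\Omega$, and $\Phi_t:=\mathrm{id}+tV$ is a diffeomorphism of $\Omega$. In this case we set
\[
 a_t:=a\circ\Phi_t^{-1},\qquad j(t):=J(a_t).
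\]

\begin{lemma}\label{lem_transport}
 For $\phi\in H^1_0(\Omega)$ we have $\|\phi\circ\Phi_t^{-1}-\phi\|_{L^2(\Omega)}\le Ct\|\nabla\phi\|_{L^2(\Omega)}$ and
 \[
  |(h,\phi\circ\Phi_t^{-1}-\phi+tV\cdot\nabla\phi)|\le o(t)\,\|\nabla\phi\|_{L^2(\Omega)},
 \]
 uniformly for $h$ in a compact subset of $L^2(\Omega)$. For $h$ in a bounded subset of $H^1(\Omega)$, one can replace $o(t)$ by $O(t^2)$.
\end{lemma}
\begin{proof}
Differentiation and a change of variables give, first for smooth $\phi$ and then by density,
\[
 (h,\phi\circ\Phi_t^{-1}-\phi)=-\int_0^t\!\int_\Omega(h\circ\Phi_\tau)\,\det D\Phi_\tau\;\big((D\Phi_\tau)^{-1}V\big)\cdot\nabla\phi\dx\,\mathrm d\tau .
\]
This implies the first estimate. It also bounds the left-hand side of the second one by
\[
 Ct\Big(t\|h\|_{L^2(\Omega)}+\sup_{\tau\le t}\|h\circ\Phi_\tau-h\|_{L^2(\Omega)}\Big)\|\nabla\phi\|_{L^2(\Omega)} .
\]
For $h\in H^1(\Omega)$, the supremum is at most $Ct\|\nabla h\|_{L^2(\Omega)}$. A compact subset of $L^2(\Omega)$ has finite $\epsilon$-nets of smooth functions, so on such a set the supremum tends to zero uniformly.
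\end{proof}

The derivative along a deformation is expressed by the energy-momentum tensor $T$ and a lower-order term $\ell$:
\begin{equation}\label{eq_T}
 T:=\big(g(a)-a\nabla y\cdot\nabla p\big)I+a(\nabla y\otimes\nabla p+\nabla p\otimes\nabla y),\qquad
 \ell:=f\nabla p+F'(y)\nabla y .
\end{equation}

\begin{theorem}\label{thm_sens}
 There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
 \[
  |j(t)-J(a)-t\,j'(0)|\le t\,\omega(t)
 \]
 for all feasible $a$, all variations of either kind, and all $t\in(0,\frac12]$. Here,
 \begin{align}
  j'(0)&=\int_\Omega-(b-a)\nabla y\cdot\nabla p+\frac{(b-a)^2}b(n\cdot\nabla y)(n\cdot\nabla p)+g(b)-g(a)\dx\label{eq_slope1}
 \intertext{for a layer variation, and}
  j'(0)&=\int_\Omega T:DV-\ell\cdot V\dx\label{eq_slope2}
 \end{align}
 for a deformation. If $F$ is given by \eqref{eq_track} and $f,y_d\in H^1(\Omega)$, one can take $\omega(t)=Ct$.
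\end{theorem}
\begin{proof}
For a layer variation, we have
\[
 A_t=aI+t\Big((b-a)I-\frac{(b-a)^2}b\,n\otimes n\Big)+O(t^2)\quad\text{in }L^\infty(\Omega)^{d\times d}.
\]
Hence $\|y_t-y\|_{H^1(\Omega)}\le Ct$. The claim follows from \eqref{eq_taylor} and the identity
$(F'(y),y_t-y)=-\int_\Omega(A_t-aI)\nabla y_t\cdot\nabla p\dx$.

For a deformation, write the state of $a_t$ as $z_t\circ\Phi_t^{-1}$, and put
\[
 M_t:=\det D\Phi_t\,(D\Phi_t)^{-1}(D\Phi_t)^{-T}=I+t\big((\Div V)I-DV-DV^T\big)+O(t^2).
\]
Transforming the state equation gives, for all $\phi\in H^1_0(\Omega)$,
\[
 \int_\Omega a\nabla(z_t-y)\cdot\nabla\phi\dx=-\int_\Omega a(M_t-I)\nabla z_t\cdot\nabla\phi\dx+(f,\phi\circ\Phi_t^{-1}-\phi).
\]
With $\phi=z_t-y$ and Lemma \ref{lem_transport}, we get $\|z_t-y\|_{H^1(\Omega)}\le Ct$. With $\phi=p$, we get
\[
 (F'(y),z_t-y)=-t\int_\Omega a\big((\Div V)I-DV-DV^T\big)\nabla y\cdot\nabla p+fV\cdot\nabla p\dx+o(t).
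\]
Lemma \ref{lem_transport} also shows that $z_t\circ\Phi_t^{-1}-z_t=O(t)$ in $L^2(\Omega)$ and
\[
 (F'(y),z_t\circ\Phi_t^{-1}-z_t)=-t(F'(y),V\cdot\nabla y)+o(t).
\]
Finally, $\int_\Omega g(a_t)\dx=\int_\Omega g(a)(1+t\Div V)\dx+O(t^2)$. Adding these expansions and using \eqref{eq_taylor} proves the claim. Under the additional assumptions, all remainders are $O(t^2)$.
\end{proof}

\section{Pontryagin maximum principle}

For a feasible $a$, we introduce the nonnegative functions
\begin{equation}\label{eq_PR}
 P:=\tfrac12\big(|\nabla y||\nabla p|+\nabla y\cdot\nabla p\big),\qquad
 R:=\tfrac12a^2\big(|\nabla y||\nabla p|-\nabla y\cdot\nabla p\big).
\end{equation}
The Hamiltonian and its minimum are
\[
 H(b,P,R):=g(b)-bP-\frac Rb,\qquad H_*(P,R):=\min_{b\in\dom g}H(b,P,R).
\]
By \eqref{eq_g} and lower semicontinuity, $\dom g$ is compact, the minimum is attained, and $H_*$ is Lipschitz continuous. We work with the two residuals
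\[
 \rho(a):=\int_\Omega H(a,P,R)-H_*(P,R)\dx,\qquad
 \rsh(a):=\sup_V\Big|\int_\Omega T:DV-\ell\cdot V\dx\Big|,
\]
where $V$ ranges over all deformations. Thus $\rsh(a)$ is the $W^{-1,1}$-norm of the shape derivative.

\begin{lemma}\label{lem_slopes}
 The infimum of $j'(0)$ over all layer variations is $-\rho(a)$. The infimum over all deformations is $-\rsh(a)$.
\end{lemma}
\begin{proof}
Since $d\ge2$, the smallest eigenvalue of the symmetric part of $\nabla y\otimes\nabla p$ is $-R/a^2$. So the minimum over $n$ of the integrand in \eqref{eq_slope1} is
\[
 -(b-a)\Big(P-\frac R{a^2}\Big)-\frac{(b-a)^2}{a^2b}R+g(b)-g(a)=H(b,P,R)-H(a,P,R).
\]
Choose minimizers $b$ and $n$ measurably, and approximate $n$ almost everywhere by unit fields that are constant on cubes. Dominated convergence gives the first claim. The second one holds because $V$ can be replaced by $-V$.
\end{proof}

In particular, a solution of \eqref{eq_P} satisfies $\rho(a)=\rsh(a)=0$. The condition $\rho(a)=0$ is the Pontryagin maximum principle for \eqref{eq_P}. For $d=2$, it is the inequality obtained in \cite{W3} by optimizing the topological derivative over elliptic inclusions; see \cite{W3} also for earlier work of Raitums. Accordingly, we call $H(b,P,R)-H(a,P,R)$ the topological derivative.

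For the two self-adjoint objectives, the maximum principle is sufficient, by a well-known convexity argument.

\begin{corollary}\label{cor_compliance}
 If $F(y)=(f,y)$ or $F(y)=-(f,y)$, then $J(a)-\inf J\le\rho(a)$ for all feasible $a$.
\end{corollary}
\begin{proof}
Let $b$ be feasible with state $z$. In the first case, $P=|\nabla y|^2$ and $R=0$, and Dirichlet's principle gives $(f,z)\ge(f,y)-\int_\Omega(b-a)P\dx$. In the second case, $P=0$ and $R=|a\nabla y|^2$. The complementary energy principle gives $(f,z)\le\int_\Omega R/b\dx$, with equality for $b=a$. In both cases, $J(b)-J(a)\ge\int_\Omega H(b,P,R)-H(a,P,R)\dx\ge-\rho(a)$.
\end{proof}

For other objectives, we need the relaxed problem. Recall that $(a_k)$ H-converges to $A$ if the following holds: whenever $f_k\to f_\infty$ in $H^{-1}(\Omega)$, the solutions $z_k\in H^1_0(\Omega)$ of $-\Div(a_k\nabla z_k)=f_k$ converge weakly to the solution $z$ of $-\Div(A\nabla z)=f_\infty$, and $a_k\nabla z_k\rightharpoonup A\nabla z$ in $L^2(\Omega)^d$. Every sequence of feasible controls has an H-convergent subsequence. The limit is symmetric, and
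\begin{equation}\label{eq_wiener}
 \mu^{-1}I\le A\le\lambda I\qquad\text{if }a_k\rightharpoonup^*\lambda\text{ and }a_k^{-1}\rightharpoonup^*\mu\text{ in }L^\infty(\Omega).
\end{equation}
These facts can be found in \cite[Chapter 1]{Allaire}.

We say that feasible controls $a_k$ \emph{converge to the relaxed control} $(A,\gamma)$ if they H-converge to $A$ and $g(a_k)\rightharpoonup^*\gamma$. Then $J(a_k)\to J(A,\gamma):=F(y)+\int_\Omega\gamma\dx$, where $y$ is the state of $A$. A relaxed control $(A,\gamma)$ with state $y$ and adjoint $p$ satisfies the \emph{relaxed maximum principle} if
\begin{equation}\label{eq_rmp}
 \gamma-A\nabla y\cdot\nabla p\le\gamma'-A'\nabla y\cdot\nabla p\quad\text{a.e.\ in $\Omega$, for every relaxed control }(A',\gamma').
\end{equation}
This is the necessary optimality condition of the homogenization method. We refer to \cite{Allaire,MuratTartar} for two materials and to \cite{Raitums,Tartar00} for more general mixtures.

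\section{Passing to the limit in the maximum principle}

In this section, $(a_k)$ is any sequence of feasible controls that converges to a relaxed control $(A,\gamma)$ and satisfies $\rho(a_k)\to0$. Quantities belonging to $a_k$ carry the index $k$, and $y,p$ belong to $A$.

Since $F'(y_k)\to F'(y)$ in $L^2(\Omega)$, the gradients and fluxes of $y_k$ and $p_k$ converge weakly to those of $y$ and $p$. By the interior estimate of Meyers \cite{Meyers}, $(\nabla y_k)$ and $(\nabla p_k)$ are bounded in $L^r_{\mathrm{loc}}(\Omega)$ for some $r>2$. After passing to a subsequence, $(a_k,g(a_k),\nabla y_k,\nabla p_k)$ generates a Young measure $(\nu_x)_{x\in\Omega}$. It represents the weak $L^1_{\mathrm{loc}}$-limits of all continuous functions of these quantities with at most quadratic growth \cite[Section 3]{Mueller}.

We denote the variables of $\nu_x$ by $(a,c,\xi,\eta)$. The symbols $\av{\cdot}$, $\Var$, and ``a.s.'' refer to $\nu_x$. Thus
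\[
 \av c=\gamma,\qquad\av\xi=\nabla y,\qquad\av\eta=\nabla p,\qquad\av{a\xi}=A\nabla y,\qquad\av{a\eta}=A\nabla p .
\]
We regard $P$ and $R$ as functions of $(a,\xi,\eta)$ by \eqref{eq_PR}, and put
\[
 G:=a|\xi||\eta|=aP+\frac Ra .
\]
For $d=2$, we write $\xi\wedge\eta:=\xi_1\eta_2-\xi_2\eta_1$.

\begin{lemma}\label{lem_young}
 For almost all $x$, we have
 \begin{gather}
  c=g(a)\quad\text{and}\quad H(a,P,R)=H_*(P,R)\quad\text{a.s.},\label{eq_Y1}\\
  \av{a\zeta\cdot\zeta'}=\av{a\zeta}\cdot\av{\zeta'}\quad\text{for all linear combinations $\zeta,\zeta'$ of $\xi$ and $\eta$}.\label{eq_Y2}
 \end{gather}
 If $d=2$, then also
 \begin{equation}\label{eq_Y3}
  \av{\xi\wedge\eta}=\av\xi\wedge\av\eta,\qquad\av{a^2\,\xi\wedge\eta}=\av{a\xi}\wedge\av{a\eta}.
 \end{equation}
\end{lemma}
\begin{proof}
The continuous function $c-aP-R/a-H_*(P,R)$ tends to zero in $L^1(\Omega)$ along the sequence, so it vanishes a.s. Since the epigraph of $g$ is closed, $c\ge g(a)$ a.s. These two facts give \eqref{eq_Y1}. The divergences of $a_k\nabla y_k$ and $a_k\nabla p_k$ converge in $L^2(\Omega)$, so the div-curl lemma gives \eqref{eq_Y2}. In the plane, a rotation by a right angle exchanges divergence and curl, and the same lemma gives \eqref{eq_Y3}.
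\end{proof}

The shape derivative enters only through the next lemma. The tensors $T_k$ are not known to be bounded in $L^2(\Omega)$, so the div-curl lemma cannot be applied to them directly.

\begin{lemma}\label{lem_var}
 Let $d=2$ and $\rsh(a_k)\to0$. Then for almost all $x$ we have $\av{G^2}<\infty$ and
 \begin{equation}\label{eq_var}
  \Var G\le\Var g(a).
 \end{equation}
\end{lemma}
\begin{proof}
We identify $\R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$, $\bar\partial=\frac12(\partial_1+i\partial_2)$. Let $\mathcal C$ be the convolution with $1/(\pi z)$, which inverts $\bar\partial$ on compactly supported distributions. The Beurling transform $\mathcal S=\partial\mathcal C$ is bounded on $L^4(\R^2)$ and of weak type $(1,1)$; see \cite[Chapter 4]{AIM}.

Define
\[
 Q:=a(\xi_1-i\xi_2)(\eta_1-i\eta_2),
\]
so that $|Q|=G$, and let $Q_k$ be this expression evaluated at $(a_k,\nabla y_k,\nabla p_k)$. The tensor $T_k-g(a_k)I$ is symmetric and trace-free with first row $(\operatorname{Re}Q_k,-\operatorname{Im}Q_k)$. Therefore,
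\[
 (\Div T_k)_1-i(\Div T_k)_2=2\bar\partial Q_k+2\partial\big(g(a_k)\big).
\]
By the theorems of Hahn--Banach and Riesz, there are matrix-valued measures $m_k$ on $\Omega$ with total variation at most $C\rsh(a_k)$ such that $\Div T_k+\ell_k=\Div m_k$.

Let $U\Subset\Omega$ be open, and take $\phi\in C_c^\infty(\Omega)$ with $\phi=1$ on $U$. Put $u_k:=\phi\,(g(a_k)-\gamma)$. Since $T_k$ and $\ell_k$ are bounded in $L^1(\Omega)$, the product rule yields
\[
 \bar\partial(\phi Q_k)+\partial u_k+\partial(\phi\gamma)=m_k^0+\partial_1m_k^1+\partial_2m_k^2\quad\text{on }\R^2 .
\]
Here, the $m^j_k$ are complex measures supported in $\operatorname{supp}\phi$. The sequence $(m_k^0)$ is bounded, and $m_k^1,m_k^2\to0$ in total variation. Applying $\mathcal C$, we obtain
\begin{equation}\label{eq_rep}
 \phi Q_k+\mathcal Su_k=-\mathcal S(\phi\gamma)+\mathcal Cm_k^0+e_k,\qquad e_k:=\partial_1\mathcal Cm_k^1+\partial_2\mathcal Cm_k^2 .
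\end{equation}
The kernel of $\mathcal C$ is locally integrable, so $(\mathcal Cm^0_k)$ is relatively compact in $L^1_{\mathrm{loc}}(\R^2)$ by the Kolmogorov--Riesz theorem. By \eqref{eq_rep}, the distribution $e_k$ is a locally integrable function. We apply the weak type estimate for $\partial_1\mathcal C=\mathcal S+\mathrm{id}$ and $\partial_2\mathcal C=i(\mathcal S-\mathrm{id})$ to mollifications of $m_k^1,m_k^2$ and remove the mollification. This gives
\[
 |\{|e_k|>\delta\}|\le C\delta^{-1}\rsh(a_k)\qquad\text{for all }\delta>0 .
\]
Hence, along a subsequence, $Q_k+\mathcal Su_k$ converges in measure on $U$ to some function $\Psi$.

Next, $u_k\rightharpoonup0$ in $L^4(\R^2)$, so $\mathcal Cu_k\rightharpoonup0$ in $W^{1,4}_{\mathrm{loc}}(\R^2)$. The Jacobian of $\mathcal Cu_k$ is $|\mathcal Su_k|^2-|u_k|^2$. By the weak continuity of Jacobians, it tends to zero weakly in $L^2(U)$.

Along a further subsequence, we adjoin to the Young measure on $U$ a variable $w$ that represents $\mathcal Su_k$. This does not change the distribution of the other variables. The two preceding paragraphs show that, for almost all $x\in U$,
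\[
 Q+w=\Psi(x)\quad\text{a.s.},\qquad\av{|w|^2}=\av{(c-\gamma(x))^2}=\Var g(a).
\]
Thus $\av{(G-|\Psi(x)|)^2}\le\av{|Q-\Psi(x)|^2}=\Var g(a)$, which implies \eqref{eq_var}. It remains to exhaust $\Omega$ by countably many sets $U$.
\end{proof}

The maximum principle gives an inequality in the opposite direction. It compares two points at which the Hamiltonian is minimal.

\begin{lemma}\label{lem_two}
 Let $P,R,P',R'\ge0$. Suppose that $a$ minimizes $H(\cdot,P,R)$ and $a'$ minimizes $H(\cdot,P',R')$. Put $G=aP+R/a$ and $G'=a'P'+R'/a'$. Then
 \begin{multline}\label{eq_two}
  (G-G')^2-\big(g(a)-g(a')\big)^2\ \ge\ aa'(P-P')^2+\frac{(R-R')^2}{aa'}\\
  +4\Big(\frac a{a'}+\frac{a'}a\Big)\sqrt{PRP'R'}-4\frac a{a'}PR'-4\frac{a'}aP'R .
 \end{multline}
\end{lemma}
\begin{proof}
The inequalities $H(a,P,R)\le H(a',P,R)$ and $H(a',P',R')\le H(a,P',R')$ can be written as
\begin{align*}
 G+G'-\big(g(a)-g(a')\big)&\ge a'(P+P')+\frac{R+R'}{a'},\\
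 G+G'+\big(g(a)-g(a')\big)&\ge a(P+P')+\frac{R+R'}a .
\end{align*}
The right-hand sides are nonnegative, so we may multiply:
\[
 (G+G')^2-\big(g(a)-g(a')\big)^2\ge aa'(P+P')^2+\frac{(R+R')^2}{aa'}+\Big(\frac a{a'}+\frac{a'}a\Big)(P+P')(R+R').
\]
Now subtract the identity
\[
 4GG'=4aa'PP'+\frac{4RR'}{aa'}+4\frac a{a'}PR'+4\frac{a'}aP'R,
\]
and use $(P+P')(R+R')\ge4\sqrt{PRP'R'}$.
\end{proof}

We call $\nu_x$ \emph{degenerate} if $\xi=0$ a.s.\ or $\eta=0$ a.s. We call it \emph{laminar} if there are a number $s>0$ and two constant, orthogonal vectors $v,q\in\R^d$ such that
\begin{equation}\label{eq_laminar}
 s\,\xi=v+\frac qa,\qquad s^{-1}\eta=v-\frac qa\qquad\text{a.s.}
\end{equation}
These are the fields in a simple laminate whose layers are parallel to $v$ and orthogonal to $q$.

\begin{proposition}\label{prop_plane}
 Let $d=2$ and $\rsh(a_k)\to0$. Then $\nu_x$ is degenerate or laminar for almost all $x$.
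\end{proposition}
\begin{proof}
We have $2aP=G+a\xi\cdot\eta$, $2R/a=G-a\xi\cdot\eta$, and $|\xi\wedge\eta|=2\sqrt{PR}/a$. The Cauchy--Schwarz inequality, \eqref{eq_Y2}, the product rule for determinants, and \eqref{eq_Y3} give
\begin{equation}\label{eq_chain}
\begin{aligned}
 4\av{aP}\av{R/a}&=\av G^2-\av{a\xi\cdot\eta}^2\\
 &\le\av{a|\xi|^2}\av{a|\eta|^2}-\av{a\xi\cdot\eta}^2\\
 &=\big(\av{a\xi}\wedge\av{a\eta}\big)\big(\av\xi\wedge\av\eta\big)\\
 &=\av{a^2\,\xi\wedge\eta}\av{\xi\wedge\eta}\ \le\ 4\av{a\sqrt{PR}}\av{\sqrt{PR}/a}.
\end{aligned}
\end{equation}
By \eqref{eq_Y1}, inequality \eqref{eq_two} holds $\nu_x\otimes\nu_x$-almost everywhere. All its terms are integrable by Lemma \ref{lem_var}. Integration yields
\begin{multline*}
 2\Var G-2\Var g(a)\ \ge\iint aa'(P-P')^2+\frac{(R-R')^2}{aa'}\,\mathrm d\nu_x\,\mathrm d\nu_x\\
 +8\Big(\av{a\sqrt{PR}}\av{\sqrt{PR}/a}-\av{aP}\av{R/a}\Big).
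\end{multline*}
The left-hand side is nonpositive by \eqref{eq_var}. Both terms on the right are nonnegative, the second one by \eqref{eq_chain}. Hence $P$ and $R$ are a.s.\ constant, and equality holds throughout \eqref{eq_chain}.

Suppose that $\nu_x$ is not degenerate. Equality in the Cauchy--Schwarz inequality then gives $s>0$ with $s|\xi|=s^{-1}|\eta|$ a.s. Define
\begin{equation}\label{eq_vq}
 v:=\tfrac12(s\xi+s^{-1}\eta),\qquad q:=\tfrac a2(s\xi-s^{-1}\eta).
\end{equation}
Then $v\cdot q=0$, $|v|^2=P$, and $|q|^2=R$ a.s. By \eqref{eq_Y2},
\[
 \av aP=\av{av}\cdot\av v\le\av a\sqrt P\,|\av v|,\qquad
 \av{1/a}R=\av{q/a}\cdot\av q\le\av{1/a}\sqrt R\,|\av q| .
\]
Thus $|\av v|^2\ge\av{|v|^2}$ and $|\av q|^2\ge\av{|q|^2}$. So $v$ and $q$ are a.s.\ constant, which is \eqref{eq_laminar}.
\end{proof}

For moderate contrast, a different argument works in all dimensions and without the shape derivative.

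\begin{proposition}\label{prop_contrast}
 Let $\beta\le3\alpha$. Then $\nu_x$ is degenerate or laminar for almost all $x$.
\end{proposition}
\begin{proof}
Suppose that $\nu_x$ is not degenerate. Choose $s>0$ with $s^2\av{a|\xi|^2}=s^{-2}\av{a|\eta|^2}$, and define $v,q$ by \eqref{eq_vq}. Then $\av v\cdot\av q=\av{v\cdot q}=0$ by \eqref{eq_Y2}. Put
\[
 \lambda:=\av a,\qquad\mu:=\av{1/a},\qquad\tilde v:=v-\av v,\qquad\tilde q:=q-\av q .
\]
A direct computation shows that $P=|v|^2-Z$ and $R=|q|^2-a^2Z$, where
\[
 Z:=\tfrac14\big(|v+q/a|-|v-q/a|\big)^2 .
\]
The two vectors $\av v\pm\av q/a$ have the same length. By the triangle inequality,
\begin{equation}\label{eq_Z}
 Z\le\tfrac14\big(|\tilde v+\tilde q/a|+|\tilde v-\tilde q/a|\big)^2\le|\tilde v|^2+a^{-2}|\tilde q|^2 .
\end{equation}
Expanding the squares and using \eqref{eq_Y2}, we find
\[
 \av{(a-\lambda)|v|^2}=-\av{(a+\lambda)|\tilde v|^2},\qquad
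 \av{(a^{-1}-\mu)|q|^2}=-\av{(a^{-1}+\mu)|\tilde q|^2}.
\]
The sum of the first two inequalities in the proof of Lemma \ref{lem_two} reads
\[
 (a-a')(P-P')+\Big(\frac1a-\frac1{a'}\Big)(R-R')\ge0 .
\]
We integrate it with respect to $\nu_x\otimes\nu_x$. Since $\lambda\mu\ge1$, we have $\lambda-2a+\mu a^2\ge0$, and \eqref{eq_Z} gives
\begin{align*}
 0&\le\av{(a-\lambda)P+(a^{-1}-\mu)R}\\
 &=-\av{(a+\lambda)|\tilde v|^2}-\av{(a^{-1}+\mu)|\tilde q|^2}+\av{(\lambda-2a+\mu a^2)Z}\\
 &\le\av{a(\mu a-3)|\tilde v|^2}+\av{a^{-1}(\lambda/a-3)|\tilde q|^2}.
\end{align*}
If $a$ is a.s.\ constant, then $\mu a=\lambda/a=1$. Otherwise $\mu<1/\alpha$ and $\lambda<\beta$. In both cases, $\mu a<3$ and $\lambda/a<3$ a.s. Hence $\tilde v=\tilde q=0$ a.s.
\end{proof}

We can now prove the main result. The counterparts of \eqref{eq_PR} for the limit are
\[
 \bar P:=\tfrac12\big(|\nabla y||\nabla p|+\nabla y\cdot\nabla p\big),\qquad
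 \bar R:=\tfrac12\big(|A\nabla y||A\nabla p|-A\nabla y\cdot A\nabla p\big).
\]

\begin{theorem}\label{thm_main}
 Let the feasible controls $a_k$ converge to the relaxed control $(A,\gamma)$, and let $\rho(a_k)\to0$. Assume one of the following conditions:
 \[
  \textup{(A)}\quad d=2\ \text{ and }\ \rsh(a_k)\to0,\qquad\qquad\textup{(B)}\quad\beta\le3\alpha .
 \]
 Then the following statements hold.
 \begin{enumerate}
  \item[\textup{(i)}] $(A,\gamma)$ satisfies the relaxed maximum principle \eqref{eq_rmp}.
  \item[\textup{(ii)}] $P_k\to\bar P$ and $R_k\to\bar R$ in $L^1_{\mathrm{loc}}(\Omega)$. For each $b\in\dom g$, the topological derivatives $H(b,P_k,R_k)-H(a_k,P_k,R_k)$ converge in $L^1_{\mathrm{loc}}(\Omega)$ to $H(b,\bar P,\bar R)-H_*(\bar P,\bar R)$.
  \item[\textup{(iii)}] On the set where $H(\cdot,\bar P,\bar R)$ has a unique minimizer $\bar a$, we have $a_k\to\bar a$ in $L^1$, $A=\bar aI$, and $\gamma=g(\bar a)$.
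 \end{enumerate}
\end{theorem}
\begin{proof}
Let $(A',\gamma')$ be a relaxed control, obtained as the limit of feasible controls $b_k$. We may assume $b_k\rightharpoonup^*\lambda'$ and $b_k^{-1}\rightharpoonup^*\mu'$. Passing to the weak limit in $H(b_k,\bar P,\bar R)\ge H_*(\bar P,\bar R)$ gives
\begin{equation}\label{eq_comp}
 \gamma'\ge H_*(\bar P,\bar R)+\lambda'\bar P+\mu'\bar R\quad\text{a.e.}
\end{equation}
By Propositions \ref{prop_plane} and \ref{prop_contrast}, there are two cases for almost every $x$.

If $\nu_x$ is degenerate, then $\nabla y(x)=0$ or $\nabla p(x)=0$, and $P=R=\bar P=\bar R=0$ a.s. By \eqref{eq_Y1} and \eqref{eq_comp}, $\gamma=H_*(0,0)\le\gamma'$. This is \eqref{eq_rmp} at $x$.

If $\nu_x$ is laminar, put $\lambda=\av a$ and $\mu=\av{1/a}$. Averaging \eqref{eq_laminar} with the weights $1$ and $a$ gives
\[
 s\nabla y=v+\mu q,\qquad s^{-1}\nabla p=v-\mu q,\qquad sA\nabla y=\lambda v+q,\qquad s^{-1}A\nabla p=\lambda v-q .
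\]
Since $v\perp q$, it follows that $\bar P=|v|^2=P$ and $\bar R=|q|^2=R$ a.s., and that $A\nabla y\cdot\nabla p=\lambda\bar P-\mu\bar R$. Averaging \eqref{eq_Y1} gives $\gamma=H_*(\bar P,\bar R)+\lambda\bar P+\mu\bar R$. Hence
\[
 \gamma-A\nabla y\cdot\nabla p=H_*(\bar P,\bar R)+2\mu\bar R .
\]
On the other hand, the symmetry of $A'$ and \eqref{eq_wiener} imply
\[
 A'\nabla y\cdot\nabla p=A'v\cdot v-\mu^2A'q\cdot q\le\lambda'\bar P-\frac{\mu^2}{\mu'}\bar R\le\lambda'\bar P+(\mu'-2\mu)\bar R .
\]
With \eqref{eq_comp}, we obtain $\gamma'-A'\nabla y\cdot\nabla p\ge H_*(\bar P,\bar R)+2\mu\bar R$. This proves (i).

In both cases, $(P,R)=(\bar P,\bar R)$ a.s. Hence $(P_k,R_k)\to(\bar P,\bar R)$ in measure, and in $L^1_{\mathrm{loc}}(\Omega)$ by the estimate of Meyers. The second claim of (ii) follows from $\rho(a_k)\to0$ and the Lipschitz continuity of $H_*$.

Where the minimizer $\bar a$ is unique, \eqref{eq_Y1} gives $a=\bar a(x)$ and $c=g(\bar a(x))$ a.s. Together with \eqref{eq_wiener}, this proves (iii). The limits in (ii) and (iii) do not depend on the subsequence that generates the Young measure, so the whole sequence converges.
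\end{proof}

\section{Construction of an algorithm}\label{sec_alg}

In view of Theorem \ref{thm_main}, it is enough to drive
\[
 r_k:=\max\{\rho(a_k),\rsh(a_k)\}
\]
to zero. We do this by a line search along a layer variation or a deformation.

First, we relate this approach to the literature. The pointwise minimization of the Hamiltonian, followed by an Armijo search in the measure of the modified set, is taken from \cite{W1,W2}. A trust-region counterpart is analyzed in \cite{MHKLS}. In \cite{W1,W2}, the geometry of the modified set plays no role, and the set is provided by Lyapunov's convexity theorem. Here it has to consist of suitably oriented layers.

Shape and topological derivatives were coupled in the numerical methods of \cite{AGJT,BHR}. The level-set method of \cite{AmstutzAndrae} is analyzed in \cite{Amstutz}; see \cite{W2} for a discussion of that result. Steepest descent with Lipschitz deformations is studied in \cite{DHH}. The optimality criteria methods in \cite{Allaire} iterate on relaxed controls, and a convergence result for energy minimization with two materials is given in \cite{Toader}.

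Concerning the previous section, the use of div-curl relations under a product of Young measures is Tartar's method \cite{Tartar79}. The determinant identity in \eqref{eq_chain} is familiar from the translation bounds for planar composites. The last computation in the proof of Theorem \ref{thm_main} is the classical reason why simple laminates suffice for one state equation \cite{MuratTartar,Raitums}. For general variational systems, the Euler--Lagrange equations provide no compactness, even for quasiconvex or polyconvex integrands \cite{MS,Sz}. The effect of adding the equation for the energy-momentum tensor is examined in \cite{DDKT}, where it is shown to exclude the configurations behind these counterexamples in the polyconvex case.

We now describe one step of the method. If $r_k>0$, then Lemma \ref{lem_slopes} provides a variation at $a_k$ whose function $j_k$ satisfies
\begin{equation}\label{eq_dir}
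 j_k'(0)\le-\tfrac12r_k .
\end{equation}
Given $\sigma\in(0,1)$, the step size $t_k$ is the first of the numbers $\frac12,\frac14,\dots$ with
\begin{equation}\label{eq_armijo}
 j_k(t)\le J(a_k)+\sigma t\,j_k'(0).
\end{equation}
For a layer variation, the period $\epsilon$ is then reduced until the feasible control realizes half of this decrease. This gives Algorithm \ref{alg}.

\begin{algorithm}[htbp]
\begin{algorithmic}
 \State Choose a feasible $a_0$, $\sigma\in(0,1)$, and $\dtol\ge0$.
 \For{$k=0,1,2,\dots$}
  \State Solve for $y_k$ and $p_k$, and evaluate $r_k$.
  \If{$r_k\le\dtol$} \State \textbf{return} $a_k$ \EndIf
  \State Select a layer variation or a deformation with \eqref{eq_dir}.
  \State Determine $t_k$ from \eqref{eq_armijo}.
  \If{the variation is a deformation}
   \State $a_{k+1}:=a_k\circ\Phi_{t_k}^{-1}$.
  \Else
   \State Starting from $\epsilon=1$, halve $\epsilon$ until $J\big((a_k)_{t_k,\epsilon}\big)\le J(a_k)+\frac\sigma2t_kj_k'(0)$.
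   \State $a_{k+1}:=(a_k)_{t_k,\epsilon}$.
  \EndIf
 \EndFor
\end{algorithmic}
\caption{Descent by layers and deformations}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem_alg}
 Algorithm \ref{alg} is well defined, and all iterates are feasible. Either it stops, or $r_k\to0$. If $F$ is given by \eqref{eq_track}, $f,y_d\in H^1(\Omega)$, and $\dtol>0$, then it stops after at most $C\dtol^{-2}$ steps.
\end{lemma}
\begin{proof}
By Theorem \ref{thm_sens}, condition \eqref{eq_armijo} holds as soon as $\omega(t)\le(1-\sigma)|j_k'(0)|$. The loop in $\epsilon$ is finite by Lemma \ref{lem_layer}. Each step satisfies
\[
 J(a_{k+1})\le J(a_k)-\tfrac\sigma4t_kr_k .
\]
Since $J$ is bounded, $\sum_kt_kr_k\le C$.

Let $\delta>0$, and choose $\tau\in(0,\frac12]$ with $\omega(\tau)\le(1-\sigma)\delta/2$. If $r_k\ge\delta$, then $t_k\ge\tau/2$. So there are at most $2C/(\tau\delta)$ steps with $r_k\ge\delta$, which proves $r_k\to0$. In the last case of the lemma, $\omega$ is linear. Since $(r_k)$ is bounded, only bounded values of $\delta$ matter, and $\tau$ can be taken proportional to $\delta$.
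\end{proof}

\begin{theorem}\label{thm_alg}
 Let $d=2$ or $\beta\le3\alpha$, and let $\dtol=0$. If Algorithm \ref{alg} stops at $a_k$, then $(a_kI,g(a_k))$ satisfies the relaxed maximum principle. Otherwise, every subsequence of $(a_k)$ has a further subsequence that converges to a relaxed control. Every such limit $(A,\gamma)$ satisfies the relaxed maximum principle and $J(A,\gamma)=\lim_kJ(a_k)$. Statements \textup{(ii)} and \textup{(iii)} of Theorem \ref{thm_main} hold along the subsequence.

 If $\beta\le3\alpha$, the same is true for the method that uses $r_k:=\rho(a_k)$ and layer variations only.
\end{theorem}
\begin{proof}
If the algorithm stops, apply Theorem \ref{thm_main} to a constant sequence. Otherwise, combine Lemma \ref{lem_alg}, the compactness of H-convergence, the monotonicity of $(J(a_k))$, and Theorem \ref{thm_main}. The proof of Lemma \ref{lem_alg} applies without change to the method without deformations.
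\end{proof}

For the objectives of Corollary \ref{cor_compliance}, an infinite sequence of iterates is a minimizing sequence, for all $d\ge2$ and all contrasts. For general objectives, Theorem \ref{thm_main} also justifies stopping with a positive tolerance.

\begin{corollary}
 Let $d=2$ or $\beta\le3\alpha$. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $a$ is feasible with state $y_a$ and $\max\{\rho(a),\rsh(a)\}\le\delta$, then there is a relaxed control $(A,\gamma)$ with state $y$ that satisfies \eqref{eq_rmp} and
 \[
  \|y_a-y\|_{L^2(\Omega)}+|J(a)-J(A,\gamma)|\le\varepsilon .
 \]
\end{corollary}
\begin{proof}
Otherwise, there are counterexamples $a_k$ for $\delta=1/k$. A subsequence converges to a relaxed control, which satisfies \eqref{eq_rmp} by Theorem \ref{thm_main}. Along this subsequence the states and the objective values converge, a contradiction.
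\end{proof}

\begin{remark}
 The layers cannot be replaced by the customary circular inclusions. Let $\Omega$ be the unit disc, $f=1$, and $F(y)=(f,y)$. Let $\dom g=\{\alpha,\beta\}$ with $\alpha<\beta$, $g(\alpha)=0$, and $g(\beta)=\kappa(\beta-\alpha)$. The control $a\equiv\alpha$ is invariant under deformations, so $\rsh(a)=0$. Its topological derivative for circular inclusions is $(\beta-\alpha)\big(\kappa-\frac{2\alpha}{\alpha+\beta}|\nabla y|^2\big)$, cf.\ \cite[Section 3.1]{W3}. If
 \[
  \frac{2\alpha}{\alpha+\beta}\sup|\nabla y|^2<\kappa<\sup|\nabla y|^2,
 \]
 then this derivative is positive everywhere. Nevertheless, \eqref{eq_rmp} fails for $(A',\gamma')=(\beta I,g(\beta))$.
\end{remark}

\begin{remark}
 Theorem \ref{thm_alg} asserts stationarity, not global optimality. It concerns the method in function space, and we give no lower bound for the periods $\epsilon$. For general $F$ and $\beta>3\alpha$, we make no claim about the limits if $d\ge3$, or if $d=2$ and the deformations are omitted.
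\end{remark}

\end{document}
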